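# Column Subset Selection over GF(2): Optimal Ratios Beyond $k$ Columns and Single-Exponential Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Column Subset Selection (CSS) approximates a matrix from the span of a few of its own columns. For binary matrices over $\mathrm{GF}(2)$, Dan, Hansen, Jiang, Wang and Zhou proved that $k$ columns come within a factor $\frac k2+1+\frac{k}{2(2^k-1)}$ of the best rank-$k$ approximation. They showed that this factor is tight for $k$ columns, and asked for efficient algorithms.

We show that for every number $m\ge k$ of columns the optimal ratio is $\Theta(1+k/\log(2m/k))$, by bounding it from both sides with the minimum distance of optimal linear codes. For $k^{\omega(1)}\le m\le 2^{o(k)}$ the ratio is $(2+o(1))k/\log_2 m$. For $m=2^{\alpha k}$, with $0<\alpha<1$ and $1/\alpha$ not an integer, it tends to $2\lfloor 1/\alpha\rfloor+2$. These ratios are attained in time $2^{O(k)}\mathrm{poly}(n,d)$ on $d\times n$ matrices. With only $k$ columns, we attain the ratio of Dan et al. up to a factor $1+\varepsilon$ in time $O((60/\varepsilon)^{k+1}nd)$.

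## 1 Introduction

Low rank approximation replaces a $d\times n$ data matrix $A$ by a product of a $d\times k$ basis matrix $U$ and a $k\times n$ coefficient matrix $V$. For binary data it is natural to take binary factors and compute over $\mathrm{GF}(2)$. The smallest possible error is then

$$\mathrm{OPT}_k=\min_{U\in\{0,1\}^{d\times k},\;V\in\{0,1\}^{k\times n}}\|A-UV\|_F^2, \tag{1}$$

where $\|\cdot\|_F^2$ counts nonzero entries. Computing it is NP-hard already for $k=1$ [1, 2].

In Column Subset Selection (CSS) the basis must consist of actual data points. Write $a_1,\dots,a_n$ for the columns of $A$ and $|x|$ for the Hamming weight of a vector $x$. Throughout, $\log$ has base 2.

**Definition 1 (CSS with $m$ columns).** For $S\subseteq[n]$, let $A_S$ be the submatrix formed by the columns in $S$, and put

$$\operatorname{dist}(x,S)=\min_{I\subseteq S}\Big|x+\sum_{i\in I}a_i\Big|,\qquad \operatorname{Err}(S)=\sum_{j=1}^n\operatorname{dist}(a_j,S)=\min_Q\|A-A_SQ\|_F^2 .$$

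For $m\ge k\ge1$, let $\rho(k,m)$ be the least $\rho$ such that every binary matrix has a set $S$ of at most $m$ columns with $\operatorname{Err}(S)\le\rho\cdot\mathrm{OPT}_k$.

For real matrices and squared Frobenius error the corresponding function is known. It is $k+1$ for $m=k$ [3], and $(m+1)/(m+1-k)$ in general [4]. Over $\mathrm{GF}(2)$, the main theorem of Dan et al. [1] and their matching lower bound give

$$\rho(k,k)=1+\lambda_k,\qquad \lambda_k=\frac{k2^{k-1}}{2^k-1}=\frac k2+\frac k{2(2^k-1)}. \tag{2}$$

This leaves two questions. How much do additional columns help? And can good columns be found without trying all $\binom nk$ subsets? The second question is posed in [1].

In this paper we address both. Our main result is that for all $m\ge k$,

$$1+\frac{k}{4\log(2m/k)}\;\le\;\rho(k,m)\;\le\;2+\frac{2k}{\log(2m/k)}. \tag{3}$$

The upper bound is asymptotically exact when $m$ is superpolynomial and subexponential in $k$. We also determine the gain over (2) from $t$ additional columns, for $20\log(2k)\le t\le k$ and large $k$. It is of order $\sqrt{kt}$, up to a factor $\sqrt{\log(2k/t)}$.

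We then give two algorithms whose running time is single-exponential in $k$. The first is deterministic and attains the optimal order for every $m\ge2k$. The second is randomized, takes time linear in $nd$, and attains (2) within a factor $1+\varepsilon$ using $k$ columns.

Section 1.1 reviews related work. Section 2 states the bounds on $\rho(k,m)$. Sections 3 and 4 present the algorithms, and Section 5 concludes. The proofs are in Sections 6–10.

### 1.1 Other Related Works

For Hamming error over the reals, Bringmann, Kolev and Woodruff [5] showed that $k$ columns give ratio $k+1$. They also gave a polynomial time algorithm that selects $O(k\log(n/k))$ columns with ratio $O(k^2\log(n/k))$. Selection with additional columns under other entrywise losses on real matrices is studied in [6, 7]. Over $\mathrm{GF}(2)$ we know of no earlier CSS bound of order $o(k)$ with $\mathrm{poly}(k)$ columns.

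If the basis need not consist of columns of $A$, problem (1) has approximation schemes. Those of Ban et al. [8] and Fomin et al. [9] take almost linear and linear time respectively, with a factor $(1/\varepsilon)^{2^{O(k)}/\varepsilon^2}$. A second scheme in [8] has a running time whose exponent is $\mathrm{poly}(k/\varepsilon)$. Algorithms for $\mathrm{GF}(2)$ that enlarge the rank appear in [10, 11]. These schemes do not bound $\rho(k,m)$. Applying the proof of (2) to the output of an approximation scheme does give $k$ columns with ratio $(1+\varepsilon)(1+\lambda_k)$, but only at the running times just mentioned. Among linear time methods, Theorem 7 reduces the dependence on $k$ from doubly to singly exponential.

We credit the sources of individual techniques where they are used.

## 2 Column Subset Selection with $m$ Columns over GF(2)

Given a list $v_1,\dots,v_N\in\mathrm{GF}(2)^k$, call a nonempty set $Z\subseteq[N]$ a *zero-sum set* if $\sum_{i\in Z}v_i=0$. For $N>k$, let $D(N,k)$ be the least integer $D$ such that every such list has a zero-sum set of size at most $D$. Clearly $D(N,k)\le k+1$. Reading the list as a parity check matrix shows that $D(N,k)$ is the largest minimum distance of a binary linear code of length $N$ and dimension at least $N-k$.

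**Theorem 2.** For all $m\ge k\ge1$,

$$\rho(k,m)\le D(m+1,k)\le 2+2\left\lfloor\frac{k}{\log(2m/k)}\right\rfloor .$$

Codes also give a lower bound. Let $h$ be the binary entropy function and let $h^{-1}:[0,1]\to[0,\frac12]$ be its inverse.

**Theorem 3.** For all $m\ge k\ge 1$:

- **(a)** $\rho(k,m)\ge(1-m/N)\,D(N,k)$ for every $N>m$.
- **(b)** $\rho(k,m)\ge 1+\frac{2^k}{2^k-1}\,m\,h^{-1}(k/m)$.

At $m=k$, bound (b) equals (2). When $m$ is superpolynomial and subexponential in $k$, it gives only about half of the true value, and (a) is needed. The two theorems yield the following.

**Theorem 4.**

- **(a)** The bounds (3) hold for all $m\ge k\ge1$.
- **(b)** If $k\to\infty$, $\log m/\log k\to\infty$ and $\log m=o(k)$, then $\rho(k,m)=(2+o(1))k/\log m$.
- **(c)** If $k\to\infty$ and $(\log m)/k\to\alpha\in(0,1)$, where $1/\alpha$ is not an integer, then $\rho(k,m)\to2\lfloor1/\alpha\rfloor+2$.
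- **(d)** There is a constant $c>0$ such that for all sufficiently large $k$ and $20\log(2k)\le t\le k$,

$$\frac k2-\sqrt{kt}\;\le\;\rho(k,k+t)\;\le\;\frac k2-c\sqrt{\frac{kt}{\log(2k/t)}} .$$

We now describe the ideas, and fix notation for all the upper bounds. Let $(U,V)$ be an optimal solution of (1), and let $v_1,\dots,v_n$ be the columns of $V$. Put

$$e_j=|a_j+Uv_j|,\qquad e(I)=\sum_{i\in I}e_i,$$

so that $e([n])=\mathrm{OPT}_k$. By the triangle inequality,

$$v_j=\sum_{i\in I}v_i\quad\Longrightarrow\quad\Big|a_j+\sum_{i\in I}a_i\Big|\le e_j+e(I). \tag{4}$$

We therefore want every $v_j$ to be a short sum of selected vectors of no larger error. We scan the columns in order of error and select one only if no such sum exists yet. The selected vectors have no small zero-sum set, so they form the parity check matrix of a good code. This limits their number. The argument is an analogue of the greedy spanner construction [12], with minimum distance in place of girth.

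For the lower bounds we give each column one private error, as in [1, 5]. A representation then pays one unit for every column it uses. Part (b) takes all nonzero coefficient vectors, as [1] does. Part (a) takes the columns of a parity check matrix instead.

**Remark 5.** The approximation $A_SQ$ may have rank up to $m$, and this is necessary for any gain. If $A_SQ$ must have rank at most $k$, the optimal ratio is $1+\lambda_k$ for every $m\ge k$. This is proved in Section 7.

## 3 A Deterministic Algorithm for $m$ Columns

The scan above uses an optimal solution, which an algorithm does not have. The next theorem shows that little is lost without it.

**Theorem 6.** Let $m\ge2k$, $\Lambda=\log(2m/k)$ and $0<\varepsilon\le1$. A deterministic algorithm running in time $2^{6k}\mathrm{poly}(n,d,1/\varepsilon)$ finds a set $S$ of at most $m$ columns and a matrix $Q$ with

$$\|A-A_SQ\|_F^2\le(1+\varepsilon)\frac{\Lambda}{\Lambda-1}\left(2+2\left\lfloor\frac{k}{\Lambda-\log\Lambda}\right\rfloor\right)\mathrm{OPT}_k .$$

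This ratio is always $O(\rho(k,m))$. With $\varepsilon=1/k$, it is $(1+o(1))\rho(k,m)$ in the ranges of Theorem 4(b) and (c).

The algorithm keeps weights $w_j$ that stand in for the unknown shares $e_j/\mathrm{OPT}_k$, and runs the scan with them. If too many columns are selected, their weights are on average too small, so we move weight towards them. The update is a Frank–Wolfe type step analyzed with a logarithmic potential, in the spirit of [13]. The parameters are

$$N=m+1,\qquad m'=\lfloor m/\Lambda\rfloor,\qquad D_0=2+2\left\lfloor\frac{k}{\log(2(m'+1)/k)}\right\rfloor,$$

$$\theta=\frac{D_0N}{N-m'},\qquad \xi=\frac1{\lceil3/\varepsilon\rceil},\qquad\eta=\frac{\xi^3}{2n^2}.$$

**Algorithm 1.** If $n\le m$ or $\operatorname{rank}A\le k$, return a column basis of $A$. Otherwise, for $E=1,2,\dots,nd$, set all $w_j=(1+\xi)/n$ and repeat the following round $4n^3/\xi^4$ times.

1. Set $S=\emptyset$ and scan the indices $j$ in nondecreasing order of $w_j$.
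2. For each $j$, look for $I\subseteq S$ with $|I|<D_0$ and $|a_j+\sum_{i\in I}a_i|\le(1+\xi)\theta Ew_j$. If there is none, add $j$ to $S$. Stop the scan if $|S|=N$.
3. If the scan ends with $|S|\le m$, return $S$ and the representations found. Selected columns represent themselves.
4. Otherwise put $y_j=\mathbf 1[j\in S]/N+\xi/n$ and replace $w$ by $(1-\eta)w+\eta y$.

## 4 Selecting $k$ Columns in Linear Time

For $m=k$ the ratio (2) cannot be lowered, but it can be approached much faster than by enumeration.

**Theorem 7.** Let $0<\varepsilon\le1$. A randomized algorithm running in time $O((60/\varepsilon)^{k+1}nd)$ finds a set $S$ of at most $k$ columns and a matrix $Q$ such that, with probability at least $2/3$,

$$\|A-A_SQ\|_F^2\le(1+\varepsilon)\left(\frac k2+1+\frac k{2(2^k-1)}\right)\mathrm{OPT}_k .$$

**Algorithm 2.** The procedure $\mathrm{Search}(P,S,r)$ takes a set $P$ of active columns, a set $S$ of selected columns and a remaining budget $r$. It returns a set and a value.

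1. Compute $\operatorname{dist}(a_j,S)$ for all $j\in P$. If $P=\emptyset$ or $r=0$, return $S$ with value $\sum_{j\in P}\operatorname{dist}(a_j,S)$.
2. *Sample.* Draw $b$ uniformly from $P$ and call $\mathrm{Search}(P,S\cup\{b\},r-1)$.
3. *Halve.* Let $H$ consist of the $\lceil|P|/2\rceil$ members of $P$ with smallest distance, breaking ties by index. Call $\mathrm{Search}(P\setminus H,S,r)$ and add $\sum_{j\in H}\operatorname{dist}(a_j,S)$ to its value.
4. Return whichever of the two results has the smaller value.

We run $\mathrm{Search}([n],\emptyset,k)$ repeatedly and keep the best result.

Sampling and halving go back to Kumar, Sabharwal and Sen [14], and were used for binary matrices in [8, 9]. There one samples from up to $2^k$ clusters, whereas here a branch makes at most $k$ draws. Our analysis builds on the two-layer averaging of [1], within cosets and across cosets. The new ingredient is a choice of coset weights that gives the exact constant $\lambda_k$ and has density at most $3/2$ with respect to uniform sampling of the columns not yet spanned. This is what lets uniform draws imitate it.

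## 5 Conclusion

The CSS ratio over $\mathrm{GF}(2)$ is $\Theta(1+k/\log(2m/k))$ for every $m\ge k$, and this order is attained in time single-exponential in $k$.

We have not determined the leading constant for $(1+\Omega(1))k\le m\le k^{O(1)}$. For $0<\varepsilon<1$ and $\varepsilon N\ge k$, Theorems 2 and 3 give

$$\rho(k,N-1)\le D(N,k)\le\frac{\rho(k,\lfloor\varepsilon N\rfloor)}{1-\varepsilon},$$

so that question is closely tied to the open problem of the optimal distance of binary linear codes. It also remains to close the logarithmic gap in Theorem 4(d), and to find the gain from a constant number of additional columns.

## 6 Proof of Theorem 2

The second inequality follows from this form of the Hamming bound.

**Lemma 8.** For $N>k$ we have $D(N,k)\le2+2\lfloor k/\log(2N/k)\rfloor$.

*Proof.* Let $D=D(N,k)$ and $u=\lfloor(D-1)/2\rfloor$, so $u\le k/2$ and $D\le2u+2$. Take a list of $N$ vectors with no zero-sum set of size less than $D$. Distinct $u$-subsets have distinct sums, since their symmetric difference has size at most $2u<D$. If $u\ge1$, this gives

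$$2^k\ge\binom Nu\ge(N/u)^u\ge(2N/k)^u.$$

Hence $u\le k/\log(2N/k)$, which also holds for $u=0$. ∎

For the first inequality put $D=D(m+1,k)$. Scan the indices in nondecreasing order of $e_j$, starting with $S=\emptyset$. Add $j$ to $S$ unless $v_j=\sum_{i\in I}v_i$ for some $I\subseteq S$ with $|I|\le D-1$. The empty set is allowed as $I$.

The final set $S$ contains no zero-sum set of size at most $D$, since the last member of such a set would not have been added. By the definition of $D$, therefore, $|S|\le m$.

Selected columns have distance zero. If $j$ was not selected, its set $I$ has $e_i\le e_j$ for all $i\in I$, so (4) gives $\operatorname{dist}(a_j,S)\le De_j$. Summing over $j$ gives $\operatorname{Err}(S)\le D\cdot\mathrm{OPT}_k$. ∎

## 7 Proof of Theorem 3

Given a $k\times N$ matrix $V$ with columns $v_1,\dots,v_N$, form $A$ by stacking $L=(k+1)N$ copies of $V$ on top of the $N\times N$ identity matrix. Replacing the identity by zero leaves rank at most $k$, so $\mathrm{OPT}_k\le N$. Consequently

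$$\rho(k,m)\ge\min_{|S|\le m}\operatorname{Err}(S)/N.$$

For $j\notin S$ and $I\subseteq S$ we have

$$\Big|a_j+\sum_{i\in I}a_i\Big|=L\,\Big|v_j+\sum_{i\in I}v_i\Big|+|I|+1. \tag{5}$$

**Part (a).** Choose $V$ with no zero-sum set of size less than $D=D(N,k)$. In (5), either the first term is at least $L\ge D$, or $I\cup\{j\}$ is a zero-sum set and $|I|+1\ge D$. Thus $\operatorname{Err}(S)\ge(N-m)D$.

**Part (b).** Let $V$ contain each nonzero vector of $\mathrm{GF}(2)^k$ exactly $p$ times, so that $N=p(2^k-1)$. If the vectors $v_i$, $i\in S$, do not span $\mathrm{GF}(2)^k$, then $\operatorname{Err}(S)/N\ge L/N=k+1$. This is at least the claimed bound, because $h^{-1}(y)\le y/2$.

Suppose they span. Let $\ell(v)\le k$ be the least number of them that sum to $v$. By (5),

$$\operatorname{Err}(S)\ge p\sum_{v\ne0}(1+\ell(v))-m(k+1).$$

Let $Y(v)\in\{0,1\}^m$ be the indicator vector of a shortest representation of $v$, padded with zeros if $|S|<m$. The map $Y$ is injective. For $v$ uniform in $\mathrm{GF}(2)^k$, the variable $Y(v)$ therefore has entropy $k$. Subadditivity of entropy and concavity of $h$ give

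$$k\le\sum_{i=1}^m h(\Pr[Y_i=1])\le m\,h(\mathbb E\ell/m).$$

So $\mathbb E\ell\ge m\,h^{-1}(k/m)$, and

$$\frac{\operatorname{Err}(S)}N\ge1+\frac{2^k}{2^k-1}\,m\,h^{-1}(k/m)-\frac{m(k+1)}N .$$

Letting $p\to\infty$ completes the proof. ∎

**Proof of Remark 5.** The upper bound is (2). For the lower bound use the matrix of part (b). Write the approximation as $AX$, where the rows of $X$ outside $S$ vanish. Since $A$ has full column rank, $\operatorname{rank}X\le k$.

An error of at least $L$ already gives ratio at least $k+1\ge1+\lambda_k$. If the error is less than $L$, then $VX=V$. In that case $V$ maps the column space of $X$ bijectively onto $\mathrm{GF}(2)^k$, so $X=GV$ for a matrix $G$ of rank $k$.

At least $k$ rows of $G$ are nonzero. Each of them yields a row of $X$ of weight $p2^{k-1}$, so $X$ has at least $\lambda_kN$ ones. At most $m$ of these are on the diagonal. The error in the identity block is thus at least $(1+\lambda_k)N-2m$. Let $p\to\infty$. ∎

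## 8 Proof of Theorem 4

**Part (a).** The upper bound is Theorem 2. For the lower bound put $y=k/m$ and $x=h^{-1}(y)$. We use the standard estimates $h(x)\le2\sqrt x$ and $h(x)\le x\log(\mathrm e/x)$. The first gives $x\ge y^2/4$. The second then gives

$$y\le x\log(4\mathrm e/y^2)\le4x\log(2/y).$$

Hence $mx\ge k/(4\log(2m/k))$, and Theorem 3(b) applies.

**Parts (b) and (c).** We use extended BCH codes [15]. Let $k\ge2$, $s=\lceil\log(km)\rceil$ and $u=\lfloor(k-1)/s\rfloor$. For $x\in\mathrm{GF}(2^s)$, regard

$$(1,x,x^3,\dots,x^{2u-1})\in\mathrm{GF}(2)\times\mathrm{GF}(2^s)^u$$

as a binary vector of length $1+us\le k$, padded to length $k$.

If $Z\subseteq\mathrm{GF}(2^s)$ is a zero-sum set, repeated squaring shows that $\sum_{x\in Z}x^i=0$ for all $0\le i\le2u$, where $0^0=1$. Vandermonde matrices with distinct nodes are nonsingular, so $|Z|\ge2u+2$. Theorem 3(a) with $N=2^s\ge km$, together with Theorem 2, gives

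$$\Big(1-\frac1k\Big)\Big(2+2\Big\lfloor\frac{k-1}s\Big\rfloor\Big)\le\rho(k,m)\le2+2\Big\lfloor\frac k{\log(2m/k)}\Big\rfloor .$$

Both denominators inside the floors equal $\log m+O(\log k)$. In case (b), both sides are therefore $(2+o(1))k/\log m$. In case (c), both floors eventually equal $\lfloor1/\alpha\rfloor$.

**Part (d).** Put $m=k+t\le2k$. From $h(\frac12-x)\le1-2x^2$ we get

$$m\,h^{-1}(k/m)\ge m/2-\sqrt{mt/2}\ge k/2-\sqrt{kt},$$

so the lower bound follows from Theorem 3(b).

For the upper bound we need a finite form of the linear programming bound for codes [16]. We include a proof, which uses the eigenvalue method of [17, 18].

**Lemma 9.** Let $N=k+t+1$ and $1\le r\le t$. If $N\binom{N+1}r\le2^t$, then $2D(N,k)\le N+1-\sqrt{rk}$.

*Proof.* Let $\mathcal C$ be a linear code of length $N$ and minimum distance $D$, with $|\mathcal C|\ge2^{t+1}$. Expectations are over a uniform $y\in\mathcal C$.

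For $J\subseteq[N]$, the character $\chi_J(y)=(-1)^{\sum_{i\in J}y_i}$ has expectation 0 or 1. Call a function on $\mathrm{GF}(2)^N$ *positive* if it is a nonnegative combination of characters. Products of positive functions are positive. The expectation of a positive function is at least its coefficient of $\chi_\emptyset$.

Let $K_i=\sum_{|J|=i}\chi_J$, with $K_{-1}=0$, and put

$$f=K_1=N-2|y|,\qquad F=\binom N{r-1}^{-1/2}K_{r-1}+\binom Nr^{-1/2}K_r,\qquad\mu=\sqrt{r(N-r+1)}.$$

The identity $fK_i=(i+1)K_{i+1}+(N-i+1)K_{i-1}$ shows that $(f-\mu)F$ is positive. Multiplying by $F$ gives $\mathbb E[fF^2]\ge\mu\,\mathbb E[F^2]$.

The coefficient of $\chi_\emptyset$ in $F^2$ is 2, so $\mathbb E[F^2]\ge2$. Also $F(0)^2\le2\binom{N+1}r$. Since $f\le N-2D$ on nonzero codewords,

$$\mathbb E[fF^2]\le(N-2D)\,\mathbb E[F^2]+\frac{2D\,F(0)^2}{|\mathcal C|}.$$

By $D\le N$ and the hypothesis, the last term is at most $2\le\mathbb E[F^2]$. Hence $N-2D+1\ge\mu\ge\sqrt{rk}$. ∎

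Put $\Gamma=\log(2k/t)\ge1$, $x=t/(20\Gamma)\ge1$ and $r=\lfloor x\rfloor\ge x/2$. Since $N+1\le4k$,

$$\binom{N+1}r\le(4\mathrm ek/x)^x=(40\mathrm e\,\Gamma\,2^\Gamma)^x\le2^{9\Gamma x}\le2^{t/2}.$$

Also $N\le2^{t/2}$. Lemma 9 and Theorem 2 now give

$$\rho(k,k+t)\le\frac k2+\frac t2+1-\frac12\sqrt{\frac{kt}{40\Gamma}} .$$

The quotient $t/\sqrt{kt/\Gamma}=\sqrt{(t/k)\log(2k/t)}$ tends to zero with $t/k$. So there is a constant $c_0\in(0,1)$ such that, for $t\le c_0k$, the quantity $t/2+1\le t$ is at most half of the subtracted term. This proves the claim for $t\le c_0k$.

For $c_0k<t\le k$ and large $k$, monotonicity in the number of columns gives $\rho(k,k+t)\le\rho(k,k+\lfloor c_0k\rfloor)\le k/2-\Omega(k)$. Decreasing $c$ covers this range too. ∎

## 9 Proof of Theorem 6

The two initial cases of Algorithm 1 have error zero. So assume $m<n$ and $1\le\mathrm{OPT}_k\le nd$. Throughout the algorithm, $\sum_jw_j=1+\xi$ and $w_j\ge\xi/n$. Say that a round *fails* if it reaches $|S|=N$.

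**Lemma 10.** In a failing round, $\sum_{i\in S}e_i/w_i\ge(1+\xi)EN$.

*Proof.* Since $\Lambda\ge2$, we have $m/k=2^{\Lambda-1}\ge\Lambda$, and so $m'\ge k$. By Lemma 8, any $m'+1$ of the vectors $v_i$ contain a zero-sum set of size at most $D_0$. Remove such sets from $S$ until at most $m'$ indices remain. This produces at least $(N-m')/D_0=N/\theta$ disjoint zero-sum sets.

Let $Z$ be one of them and let $j$ be its member selected last. The set $I=Z\setminus\{j\}$ was available and rejected when $j$ was scanned. By (4), $e(Z)>(1+\xi)\theta Ew_j$. As $w_i\le w_j$ for all $i\in Z$, we get $\sum_{i\in Z}e_i/w_i>(1+\xi)\theta E$. Summing over the sets $Z$ proves the lemma. ∎

**Termination.** Suppose the algorithm reaches $E=\mathrm{OPT}_k$, and consider the potential $\Phi=\sum_je_j\ln w_j$. In a failing round put $x_j=y_j/w_j-1$. Lemma 10 gives $\sum_je_jx_j\ge\xi E$.

Both $y_j$ and $w_j$ lie in $[\xi/n,1+\xi/n]$, so $|x_j|\le n/\xi$ and $|\eta x_j|\le\frac12$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, the update increases $\Phi$ by

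$$\sum_je_j\ln(1+\eta x_j)\ge\eta\xi E-\frac{\eta^2n^2E}{\xi^2}=\frac{\xi^4E}{4n^2}.$$

The potential starts at $E\ln((1+\xi)/n)$ and never exceeds $E\ln(1+\xi)$. At most $4n^2\ln n/\xi^4$ rounds can therefore fail, which is fewer than are allowed. So the algorithm returns at some $E\le\mathrm{OPT}_k$.

**Error.** The returned error is at most

$$\sum_j(1+\xi)\theta Ew_j=(1+\xi)^2\theta E\le(1+\varepsilon)\theta\,\mathrm{OPT}_k.$$

We have $N/(N-m')\le\Lambda/(\Lambda-1)$ and $\log(2(m'+1)/k)\ge\Lambda-\log\Lambda$. These give the stated ratio.

**Running time.** Since $\log\Lambda\le0.6\Lambda$, the number $u=D_0-2$ is at most $5k/\Lambda$. Thus

$$\sum_{i\le u}\binom mi\le2^{\Lambda u}(1+2^{-\Lambda})^m\le2^{5k}\mathrm e^{k/2}\le2^{6k}.$$

Each column is therefore tested against at most $(m+1)2^{6k}$ sets $I$. The number of rounds is polynomial in $n,d,1/\varepsilon$. The updates are affine with fixed rational coefficients, so the weights have polynomial bit length. ∎

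## 10 Proof of Theorem 7

Put $\delta=\varepsilon/10$ and $\lambda_0=0$. The *value* of a path from the root of the recursion tree to a leaf is the value at the leaf plus the amounts added at its halving steps. Search returns the final set of a path of least value. Distances only decrease as $S$ grows, so the error of that set is at most the value of the path.

We first analyze a *guided path*, a random path that is allowed to use $V$. At a state $(P,S,r)$ let

$$W=\operatorname{span}\{v_i:i\in S\},\qquad R=\{j\in P:v_j\notin W\}.$$

The guided path stops if $P=\emptyset$ or $r=0$. Otherwise it halves if $|R|<\delta|P|$. In the remaining case it samples $b\in R$ from a distribution specified in Lemma 12. The selected vectors stay independent, so $\dim W=k-r$. In particular $R=\emptyset$ at the end.

An index $j$ *settles* at the first state in which $j\in P\setminus R$. At that moment $v_j=\sum_{i\in I_j}v_i$ for a unique $I_j\subseteq S$, and we put $\kappa_j=e_j+e(I_j)$. By (4), $\operatorname{dist}(a_j,S)\le\kappa_j$ from then on. An index removed from $P$ while in $R$ never settles. Let $T$ be the sum of $\kappa_j$ over all indices that settle.

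**Lemma 11.** The value of the guided path is at most $(1+8\delta)T$.

*Proof.* Suppose the halving steps remove $H_1,\dots,H_s$ from $P_1,\dots,P_s$, and let $H_{s+1}$ be the final active set. Settled indices contribute at most $T$ to the value, and all of $H_{s+1}$ is settled.

Suppose that $H_i$, with $i\le s$, contains an unsettled index. Take $R$ and $S$ at the time $H_i$ is removed. Then $1\le|R|<\delta|P_i|$. The set $G_i=H_{i+1}\setminus R$ consists of indices already settled, and

$$|G_i|\ge\frac{|P_i|-1}4-\delta|P_i|\ge\frac{1-5\delta}4|P_i|\ge\frac{|P_i|}8 .$$

For $j\in G_i$ and $j'\in H_i$, the choice of $H_i$ gives $\operatorname{dist}(a_{j'},S)\le\operatorname{dist}(a_j,S)\le\kappa_j$. There are fewer than $\delta|P_i|$ unsettled members of $H_i$, so they contribute at most $8\delta\sum_{j\in G_i}\kappa_j$. The sets $G_i$ are disjoint, and the lemma follows. ∎

**Lemma 12.** The sampling distributions can be chosen so that each $b\in R$ has probability at most $3/(2|R|)$, and $\mathbb E\,T\le(1+\lambda_k)\mathrm{OPT}_k$.

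*Proof.* Consider the potential

$$\Psi=\sum_{j\text{ settled}}\kappa_j+\tfrac12e(S)|R|+(1+\lambda_r)e(R).$$

Initially $\Psi\le(1+\lambda_k)\mathrm{OPT}_k$, and finally $\Psi=T$. A halving step only shrinks $R$, so it does not increase $\Psi$. The path has bounded length, so it suffices to show that a sampling step does not increase $\Psi$ in expectation.

**Averaging within a coset.** There are $q=2^r-1$ cosets $X\ne W$ of $W$. Put

$$R_X=\{j\in R:v_j\in X\},\qquad z_X=|R_X|/|R|.$$

We choose $X$ with a probability $p_X$ defined below, and then choose $b$ uniformly from $R_X$. Exactly the indices in $R_X$ settle in this step.

Condition on $X$. For $j\in R_X$, the set $I_j$ consists of $b$ and the representation of $v_j+v_b\in W$ in the old basis. Fix $x_0\in X$ and $i\in S$. Let $\varphi$ be the fraction of $j\in R_X$ for which the representation of $v_j+x_0$ uses $i$. The fraction of pairs $(j,b)\in R_X^2$ for which $v_j+v_b$ uses $i$ is $2\varphi(1-\varphi)\le\frac12$. Since $\mathbb E[e_b\mid X]=e(R_X)/|R_X|$, we obtain

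$$\mathbb E\Big[\sum_{j\in R_X}\kappa_j\,\Big|\,X\Big]\le2e(R_X)+\tfrac12e(S)|R_X|.$$

After the step, the other two terms of $\Psi$ are

$$\tfrac12\big(e(S)+e_b\big)\big(|R|-|R_X|\big)+(1+\lambda_{r-1})\big(e(R)-e(R_X)\big).$$

Write $\beta=2\lambda_{r-1}-1$ and $\gamma=2(\lambda_r-\lambda_{r-1})$. Combining the last two displays gives

$$\mathbb E[\Delta\Psi\mid X]\le\frac{1-\beta z_X}{2z_X}\,e(R_X)-\frac\gamma2\,e(R).$$

Since $\sum_Xe(R_X)=e(R)$, it remains to find probabilities satisfying

$$p_X(1-\beta z_X)\le\gamma z_X\quad\text{and}\quad p_X\le\tfrac32z_X\qquad\text{for all }X. \tag{6}$$

The second condition ensures that empty classes are never chosen, and that $p_X/|R_X|\le3/(2|R|)$.

**Averaging over the cosets.** If $r=1$, there is one coset, with $z_X=1$, $\beta=-1$ and $\gamma=2$. Then $p_X=1$ satisfies (6).

Let $r\ge2$. From (2) we have $q\lambda_r=r2^{r-1}$ and $q\lambda_{r-1}=(r-1)2^{r-1}+\lambda_{r-1}$. Hence $\gamma=1-\beta/q$. Moreover $1\le\beta\le r-1\le q/3$, so $\gamma\ge\frac23$. Define

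$$\tilde p_X=\frac1\gamma\max\Big\{0,\;z_X-\frac\beta{q^2}\Big\},\qquad p_X=\frac{\tilde p_X}{\sum_{X'}\tilde p_{X'}} .$$

The denominator is at least $(1-\beta/q)/\gamma=1$. Therefore $p_X\le\tilde p_X\le z_X/\gamma\le\frac32z_X$.

The first condition of (6) is immediate if $\tilde p_X=0$ or $1-\beta z_X\le0$. Otherwise it follows from $p_X\le\tilde p_X$ and the identity

$$\Big(z-\frac\beta{q^2}\Big)(1-\beta z)=\gamma^2z-\beta\Big(z-\frac1q\Big)^2 .$$

This proves the lemma. ∎

**Success probability.** By Lemma 12 and Markov's inequality, $T\le(1+\delta)(1+\lambda_k)\mathrm{OPT}_k$ with probability at least $\delta/2$. (If $\mathrm{OPT}_k=0$, this holds with probability one.) Call such guided paths *good*. Since $(1+8\delta)(1+\delta)\le1+\varepsilon$, Lemma 11 shows that a good path has value at most $(1+\varepsilon)(1+\lambda_k)\mathrm{OPT}_k$.

Now walk down the actual recursion tree, using the same rule to decide between sampling and halving. At a sampling step, a given $b\in R$ is drawn with probability $1/|P|\ge\delta/|R|$. By Lemma 12 this is at least $2\delta/3$ times its guided probability. A path has at most $k$ sampling steps, and distinct paths correspond to disjoint events for this walk. So the tree contains a good path with probability at least

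$$\frac\delta2\Big(\frac{2\delta}3\Big)^k=\frac\varepsilon{20}\Big(\frac\varepsilon{15}\Big)^k.$$

Thus $O(\varepsilon^{-1}(15/\varepsilon)^k)$ independent runs succeed with probability at least $2/3$.

**Running time.** Apart from its recursive calls, a call with $P\ne\emptyset$ takes time $O(2^kd|P|)$, using Gray code enumeration of the span and linear time selection. Let $\tau(p,r)$ be the sum of the sizes of the active sets in a recursion started with $|P|=p$ and budget $r$. Then $\tau(0,r)=0$, $\tau(p,0)=p$, and otherwise

$$\tau(p,r)\le p+\tau(p,r-1)+\tau(\lfloor p/2\rfloor,r).$$

Induction gives $\tau(p,r)\le(2^{r+2}-2)p$. One run therefore costs $O(4^knd)$, and all runs together cost $O((60/\varepsilon)^{k+1}nd)$. The optimal $Q$ for the returned set is computed in time $O(2^knd)$. ∎

## References

1. C. Dan, K. A. Hansen, H. Jiang, L. Wang, Y. Zhou. Low rank approximation of binary matrices: column subset selection and generalizations. arXiv:1511.01699.
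2. N. Gillis, S. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.
3. A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
4. V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. arXiv:1104.1732.
5. K. Bringmann, P. Kolev, D. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. arXiv:1710.11253.
6. Z. Song, D. Woodruff, P. Zhong. Towards a zero-one law for column subset selection. arXiv:1811.01442.
7. D. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. arXiv:2304.09217.
8. F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. Woodruff. A PTAS for $\ell_p$-low rank approximation. arXiv:1807.06101.
9. F. Fomin, P. Golovach, D. Lokshtanov, F. Panolan, S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. arXiv:1807.07156.
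10. R. Kumar, R. Panigrahy, A. Rahimi, D. Woodruff. Faster algorithms for binary matrix factorization. *ICML*, 2019.
11. A. Velingker, M. Vötsch, D. Woodruff, S. Zhou. Fast $(1+\varepsilon)$-approximation algorithms for binary matrix factorization. arXiv:2306.01869.
12. I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.
13. L. Khachiyan. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*, 1996.
14. A. Kumar, Y. Sabharwal, S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM*, 2010.
15. F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes.* North-Holland, 1977.
16. R. McEliece, E. Rodemich, H. Rumsey, L. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Trans. Inform. Theory*, 1977.
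17. J. Friedman, J.-P. Tillich. Generalized Alon–Boppana theorems and error-correcting codes. *SIAM J. Discrete Math.*, 2005.
18. M. Navon, A. Samorodnitsky. Linear programming bounds for codes via a covering argument. *Discrete Comput. Geom.*, 2009.
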